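# Limiting Subgradients of Minimal Time Functions with State-Dependent Dynamics in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For constant dynamics, Mordukhovich and Nam related limiting subgradients of minimal time functions to limiting normals to the target and to its enlargements. We extend these relations, and refine them to an exact formula, for differential inclusions $\dot x\in F(x)$ in Banach spaces whose velocity sets are closed, convex, and lie between two fixed balls centered at the origin. The hypothesis is one integral condition that couples the modulus of continuity $\omega$ of $F$ with the modulus of smoothness of its values. For the class of such dynamics with smoothness of power type $q$, we determine all concave moduli that guarantee the relations: $\omega(s)=O(s)$ if $q=1$, and $\int_0^1\omega(s)^{1-1/q}\,ds/s<\infty$ if $1<q\le2$. For bounded Lipschitzian dynamics with closed values, the results at points of the target need neither convexity nor interiority.

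**Key words:** Variational analysis, Minimal time functions, Differential inclusions, Limiting subgradients, Dini conditions, Banach spaces

**Mathematics Subject Classification:** 49J52, 49J53, 34A60

## 1 Introduction

This paper studies subgradients of the *minimal time function*
$$\tau(x)=\tau_F(x;\Omega):=\inf\{t\ge0\mid \text{some trajectory of }\dot\gamma\in F(\gamma)\text{ has }\gamma(0)=x,\ \gamma(t)\in\Omega\}.$$
Here $\Omega$ is a nonempty closed subset of a real Banach space $X$, and trajectories are primitives of Bochner integrable functions. Our *standing assumptions* are that the sets $F(x)$ are closed and convex, that $m\mathbb B\subset F(x)\subset M\mathbb B$ for some constants $m,M>0$, and that their Minkowski functions $p(x,\cdot)$ satisfy
$$|p(x,u)-p(y,u)|\le\omega(\|x-y\|)\|u\|\quad\text{for all }x,y,u,\tag{A1}$$
$$p(x,u+h)+p(x,u-h)-2p(x,u)\le\rho(\|h\|)\quad\text{for all }x,h\text{ and }\|u\|=1.\tag{A2}$$
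The *modulus* $\omega\colon[0,\infty)\to[0,\infty)$ is continuous, concave, and nondecreasing, with $\omega(0)=0$. The function $\rho\colon[0,\infty)\to[0,\infty)$ is convex and vanishes only at $0$. Condition (A2) always holds with $\rho(v)=2v/m$. We speak of smoothness of *power type* $q$ if it holds with $\rho(v)=Cv^q$.

Put $H(x,x^*):=\sup_{u\in F(x)}\langle-x^*,u\rangle$ and $\Omega_r:=\{x\mid\tau(x)\le r\}$. For *constant* $F$ and $r=\tau(\bar x)$, Mordukhovich and Nam [13, Theorems 3.6 and 4.4] established the relations
$$\partial_\ge\tau(\bar x)\subset N(\bar x;\Omega_r)\cap\{x^*\mid H(\bar x,x^*)\le1\},\tag{1.1}$$
$$N(\bar x;\Omega_r)=\{0\}\cup\bigcup_{\lambda>0}\lambda\,\partial_\ge\tau(\bar x).\tag{1.2}$$
Here $N$ is the limiting normal cone and $\partial_\ge$ is the right-sided limiting subdifferential. If $\bar x\in\Omega$, then $\Omega_r=\Omega$ and $\partial_\ge\tau(\bar x)$ is the limiting subdifferential $\partial\tau(\bar x)$.

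Later work on limiting subgradients removed interiority and calmness assumptions [14, 15] and allowed target functions [7], but kept the dynamics constant. For state-dependent dynamics, proximal subgradients were computed for Lipschitzian inclusions in $\mathbb R^n$ [16, 17], and proximal and Fréchet subgradients for linear systems in normed spaces [8].

We ask how much regularity of $F$ the relations (1.1) and (1.2) require. Define
$$\theta(s):=\sup_{v>0}\frac{\min\{\rho(v),\omega(sv)\}}{v},\qquad\Theta(t):=\int_0^t\theta(s)\,\frac{ds}{s}.$$
Our main result, Theorem 4.1, proves both relations, together with an exact formula for $\partial_\ge\tau(\bar x)$, under the standing assumptions and the condition
$$\Theta(1)<\infty.\tag{D}$$
The setting of [13] is the case $\omega=0$. Condition (D) holds for all Lipschitzian dynamics, and for all Hölder continuous dynamics with smoothness of power type $q>1$.

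We also show that (D) is *necessary* for the class of dynamics with smoothness of power type $q$, for each $q\in[1,2]$. For example, take $F(x)=c(x)\mathbb B$ with $1/2\le c\le2$. In a Hilbert space of dimension at least two, the exact threshold for the modulus of $c$ is $\int_0^1\sqrt{\omega(s)}\,ds/s<\infty$. In $\ell^1$ it is Lipschitz continuity. We do not claim that (D) is necessary for every $\rho$, and we do not treat unbounded velocity sets.

The proofs in [13] translate a nearly optimal segment, which costs nothing when $F$ is constant. For non-Lipschitzian $F$, the cost of a small translation can be much larger than the translation itself. We therefore enlarge the scale of the subgradient inequality step by step as it moves toward the target. Each step compares three curves, an idea familiar from semiconcavity estimates [3]; see [2] for Hölder data. Related Hölder and Dini conditions occur in the regularity theory of length minimizers [4, 11]. To our knowledge, neither (1.1) and (1.2) for non-Lipschitzian dynamics nor the thresholds for their validity were known, even in the Euclidean plane.

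Section 2 collects preliminaries. Section 3 treats $\varepsilon$-subgradients, and Section 4 treats limiting subgradients. Section 5 proves the necessity results. Notation follows [12]. In particular, $\mathbb B$ is the closed unit ball and $\xrightarrow{w^*}$ denotes sequential weak* convergence.

## 2 Basic Definitions and Preliminaries

For $\varepsilon\ge0$, the set $\widehat N_\varepsilon(x;\Omega)$ of *$\varepsilon$-normals* at $x\in\Omega$ and the *$\varepsilon$-subdifferential* $\widehat\partial_\varepsilon\tau(x)$ consist of those $x^*\in X^*$ for which, respectively,
$$\limsup_{w\to x,\ w\in\Omega}\frac{\langle x^*,w-x\rangle}{\|w-x\|}\le\varepsilon,\qquad\liminf_{y\to x}\frac{\tau(y)-\tau(x)-\langle x^*,y-x\rangle}{\|y-x\|}\ge-\varepsilon.$$
The cone $N(\bar x;\Omega)$ consists of the weak* limits of sequences $x_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega)$ with $\varepsilon_k\downarrow0$ and $x_k\to\bar x$ in $\Omega$. The set $\partial\tau(\bar x)$ consists of the weak* limits of sequences $x_k^*\in\widehat\partial_{\varepsilon_k}\tau(x_k)$ with $\varepsilon_k\downarrow0$, $x_k\to\bar x$, and $\tau(x_k)\to\tau(\bar x)$. Requiring also $\tau(x_k)\ge\tau(\bar x)$ defines $\partial_\ge\tau(\bar x)$. All these dual sequences are bounded, by the uniform boundedness principle.

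A *path* is a continuous piecewise affine curve. Put $J(\gamma):=\int p(\gamma,\dot\gamma)$, and let $D(x,y)$ be the infimum of $J$ over paths from $x$ to $y$. Then
$$\tau(x)=\inf_{w\in\Omega}D(x,w).$$
Indeed, a path reparametrized by $J$ is a trajectory. Conversely, a trajectory of duration $t$ has $J\le t$, and approximating its derivative in $L^1$ by step functions with the same integral changes $J$ arbitrarily little.

The following facts are immediate. The length of a path is at most $MJ(\gamma)$. We have $\tau(x)\le D(x,y)+\tau(y)$, the function $\tau$ is $1/m$-Lipschitz, and $\Omega_0=\Omega$. Moreover,
$$D(x,y)\le p(z,y-x)+o(\|y-x\|)\quad\text{as }x,y\to z,\tag{2.1}$$
$$\langle x^*,x-y\rangle\le J(\gamma)\max_tH(\gamma(t),x^*)\quad\text{for every path }\gamma\text{ from }x\text{ to }y.\tag{2.2}$$
Since (A1) gives $F(y)\subset(1+M\omega(\|x-y\|))F(x)$, we also have
$$m\|x^*\|\le H(x,x^*)\le M\|x^*\|,\qquad|H(x,x^*)-H(y,x^*)|\le M^2\omega(\|x-y\|)\|x^*\|.\tag{2.3}$$

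**Lemma 2.1 (minimal time to enlargements).** *If $\tau(x)\ge r\ge0$, then $\tau(x)=r+\tau_F(x;\Omega_r)$.*

**Proof.** For $w\in\Omega_r$ we have $\tau(x)\le D(x,w)+r$. Conversely, every path from $x$ to $\Omega$ meets a point $w$ with $\tau(w)=r$, so its cost is at least $D(x,w)+r$. △

We use *Ekeland's principle* [5] in the following form. Let $f$ be lower semicontinuous on a complete metric space, let $\epsilon,\lambda>0$, and suppose that $f(w_0)\le\inf f+\epsilon$. Then some $\bar w$ within distance $\lambda$ of $w_0$ satisfies $f(\bar w)\le f(w_0)$ and minimizes $f+(\epsilon/\lambda)d(\cdot,\bar w)$. The next lemma isolates an argument from [13, Theorem 3.5].

**Lemma 2.2 (normals from an estimate at one scale).** *Let $w_0\in\Omega$, $h,E>0$, and $\varepsilon\ge0$. Suppose that*
$$\langle x^*,w-w_0\rangle\le\varepsilon\|w-w_0\|+Eh\quad\text{for all }w\in\Omega\cap(w_0+h\mathbb B).$$
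*Then $x^*\in\widehat N_{\varepsilon+2E}(\bar w;\Omega)$ for some $\bar w\in\Omega$ with $\|\bar w-w_0\|\le h/2$.*

**Proof.** Apply Ekeland's principle on $\Omega\cap(w_0+h\mathbb B)$ to $f(w)=\varepsilon\|w-w_0\|-\langle x^*,w-w_0\rangle$, with $\epsilon=Eh$ and $\lambda=h/2$. The resulting point satisfies $\langle x^*,w-\bar w\rangle\le(\varepsilon+2E)\|w-\bar w\|$ for all $w\in\Omega$ near $\bar w$. △

Note that $\rho(v)/v$ is nondecreasing and $\omega(v)/v$ is nonincreasing. Hence $\theta$ is finite, and it is clearly nondecreasing. Under (D), the function $\Theta$ is finite and continuous with $\Theta(0)=0$.

**Proposition 2.3 (sufficient conditions for (D)).** *Condition (D) holds if $\omega(s)=O(s)$ as $s\downarrow0$. It also holds if $\rho(v)=Cv^q$ with $q>1$ and $\int_0^1\omega(s)^{1-1/q}\,ds/s<\infty$.*

**Proof.** In the first case $\omega(s)\le\Lambda s$ for some $\Lambda$ and all $s$, so $\theta(s)\le\Lambda s$. In the second case the quotient defining $\theta$ is at most $\omega(s)$ for $v\ge1$. For $v\le1$ it is at most $\min\{Cv^q,\omega(s)\}/v\le C^{1/q}\omega(s)^{1-1/q}$. △

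## 3 $\varepsilon$-Subgradients of Minimal Time Functions via Normals to Targets and Enlargements

We begin with a counterpart of [13, Theorems 3.4 and 4.2]. It does not require (D).

**Proposition 3.1 ($\varepsilon$-subgradients and $\varepsilon$-normals at the same point).** *Let $r=\tau(x)$, $\varepsilon\ge0$, and $\alpha:=1+M/m$.*

**(i)** *If $x^*\in\widehat\partial_\varepsilon\tau(x)$, then $x^*\in\widehat N_\varepsilon(x;\Omega_r)$ and $H(x,x^*)\le1+M\varepsilon$. If $r>0$, then also $H(x,x^*)\ge1-M\varepsilon$.*

**(ii)** *Let $x^*\in\widehat N_\varepsilon(x;\Omega_r)$. Suppose that $H(x,x^*)\le1$, with equality if $r>0$. Then $x^*\in\widehat\partial_{\alpha\varepsilon}\tau(x)$.*

**Proof.** (i) The normality follows from $\tau\le\tau(x)$ on $\Omega_r$. For $u\in F(x)$, (2.1) gives $\tau(x-tu)\le r+t+o(t)$. Hence $\langle-x^*,u\rangle\le1+M\varepsilon$.

If $0<t<r$, Lemma 2.1 provides a path of cost at most $t+t^2$ from $x$ to some $y_t\in\Omega_{r-t}$. The subgradient inequality, (2.2), and (2.3) yield
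$$t-M\varepsilon t-o(t)\le\langle x^*,x-y_t\rangle\le H(x,x^*)t+o(t).$$
This gives the lower bound.

(ii) Let $y\to x$. Put $d:=\|y-x\|>0$ and $t:=|\tau(y)-r|\le d/m$.

If $\tau(y)\ge r$, take a path of cost at most $t+d^2$ from $y$ to some $w\in\Omega_r$. Then $\|w-x\|\le\alpha d+o(d)$, and
$$\langle x^*,y-x\rangle=\langle x^*,y-w\rangle+\langle x^*,w-x\rangle\le\tau(y)-r+\alpha\varepsilon d+o(d).$$

If $\tau(y)<r$, then $r>0$. Given $\eta\in(0,1)$, fix $u\in F(x)$ with $\langle-x^*,u\rangle\ge1-\eta$, and put $w:=y-(1-\eta)tu$. By (2.1), $w\in\Omega_r$ when $y$ is close to $x$. Since $\|w-x\|\le\alpha d$,
$$\langle x^*,y-x\rangle\le-(1-\eta)^2t+\alpha\varepsilon d+o(d)\le\tau(y)-r+(\alpha\varepsilon+2\eta/m)d+o(d).$$
As $\eta$ is arbitrary, the assertion follows. △

To move subgradients to the target, fix $x\notin\Omega$ and $\kappa>0$. Take a path $\gamma\colon[0,L]\to X$ from $x$ to $\Omega$ with $\|\dot\gamma\|=1$ and $J(\gamma)\le\tau(x)+\kappa$. Put $b(t):=\tau(x)-J(\gamma|_{[0,t]})$, so that
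$$\tau(\gamma(t))\le b(t)+\kappa\quad\text{for all }t\in[0,L].$$
Given a positively homogeneous function $\phi\colon X\to\mathbb R$, let $P(t,h,E)$ denote the property
$$\tau(\gamma(t)+y)\ge b(t)+\phi(y)-Eh\quad\text{whenever }\|y\|\le h.$$

**Lemma 3.2 (change of scale along nearly optimal paths).** *Let $0\le t<t+s\le L$ and $h>0$. Suppose that either $h'=h$ or $h<h'\le s$. Then $P(t,h,E)$ implies $P(t+s,h',E')$, where*
$$E'=E+\frac{4s\,\omega(h)}h+\frac{2s\,\rho(h'/s)}{h'}+\frac\kappa h.$$
*The term containing $\rho$ can be omitted if $h'=h$.*

**Proof.** Fix $z$ with $\|z\|\le h'$. Put $\lambda:=h/h'$, $y:=\lambda z$, and $J_0:=J(\gamma|_{[t,t+s]})$. For $\sigma\in[0,s]$ define
$$\gamma_1(\sigma):=\gamma(t+\sigma)+y+\sigma k_1,\qquad\gamma_2(\sigma):=\gamma(t+\sigma)+y+\sigma k_2,$$
where $k_1:=(z-y)/s$ and $k_2:=-y/s$. Both paths start at $\gamma(t)+y$. They end at $\gamma(t+s)+z$ and $\gamma(t+s)$, respectively, and $\lambda k_1+(1-\lambda)k_2=0$. We claim that
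$$\lambda J(\gamma_1)+(1-\lambda)J(\gamma_2)\le J_0+R,\qquad R:=4s\,\omega(h)+2s\lambda\,\rho(h'/s).\tag{3.1}$$

If $h'=h$, then $\lambda=1$ and $\gamma_1$ is a translate of $\gamma$. Thus (A1) gives (3.1) without the $\rho$ term.

Otherwise $\|\dot\gamma_i\|\le2$, and $\gamma_1,\gamma_2$ stay within $h',h$ of $\gamma$, respectively. For any subgradient $\zeta$ of the convex function $p(\gamma,\cdot)$ at $\dot\gamma$, condition (A2) implies
$$p(\gamma,\dot\gamma+k)\le p(\gamma,\dot\gamma)+\langle\zeta,k\rangle+\rho(\|k\|).$$
The linear terms cancel in the convex combination. By (A1), the left side of (3.1) is therefore at most
$$J_0+2s\big[\lambda\omega(h')+\omega(h)\big]+s\big[\lambda\rho(h'/s)+\rho(h/s)\big].$$
Since $\lambda\omega(h')\le\omega(h)$ and $\rho(h/s)\le\lambda\rho(h'/s)$, we obtain (3.1).

Now estimate $\tau(\gamma(t)+y)$ from below by $P(t,h,E)$, and from above along the two paths:
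$$b(t)+\lambda\phi(z)-Eh\le J_0+R+\lambda\tau(\gamma(t+s)+z)+(1-\lambda)\big(b(t+s)+\kappa\big).$$
Use $b(t)-J_0=b(t+s)$ and divide by $\lambda$ to get $P(t+s,h',E')$. △

The next theorem extends the transfer of subgradients to the target in [13, Theorem 3.5].

**Theorem 3.3 ($\varepsilon$-subgradients at out-of-set points via normals to the target).** *Assume (D), and let $x\notin\Omega$ satisfy $\omega(M\tau(x))<\rho(1)$. For every $\varepsilon\ge0$, $x^*\in\widehat\partial_\varepsilon\tau(x)$, and $\eta>0$, there is $\bar w\in\Omega$ such that*
$$\|\bar w-x\|\le2M\tau(x)+\eta\quad\text{and}\quad x^*\in\widehat N_{\varepsilon+\eta+30\Theta(M\tau(x))}(\bar w;\Omega).$$

**Proof.** Choose $L_0\in(M\tau(x),M\tau(x)+\eta/4]$ with
$$\omega(L_0)<\rho(1),\qquad30\Theta(L_0)\le30\Theta(M\tau(x))+\eta/4.$$
For $0<s\le L_0$ put
$$h(s):=\max\{h\ge0\mid\rho(h/s)\le\omega(h)\}.$$
If $h\ge s$, then $\rho(h/s)\ge(h/s)\rho(1)>(h/s)\omega(s)\ge\omega(h)$. Thus $h(s)$ is well defined and $h(s)<s$. It is nondecreasing in $s$.

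By continuity, $\omega(h)\le\rho(h/s)$ for all $h\ge h(s)$. Taking $v=h/s$ in the definition of $\theta$, we get
$$\frac{s\,\omega(h)}h\le\theta(s)\ \text{ if }h\ge h(s),\ h>0;\qquad\frac{s\,\rho(h/s)}h\le\theta(s)\ \text{ if }h=h(s)>0.\tag{3.2}$$

Let $\phi(y):=\langle x^*,y\rangle-(\varepsilon+\eta/2)\|y\|$. Choose $\delta\in(0,\eta)$ such that $\tau(x+y)\ge\tau(x)+\phi(y)$ for $\|y\|\le\delta$. Next fix an integer $j\ge1$ with $2^{-j}L_0\le\delta$. Finally fix $\kappa>0$ with
$$M(\tau(x)+\kappa)\le L_0,\qquad2(j+2)\kappa/\delta\le\eta/4.$$
Take $\gamma$ as above. Then $L\le L_0$, and $P(0,\delta,0)$ holds.

Put $t_k:=2^{-k}L$ and $h_k:=\max\{\delta,h(t_{k+1})\}$, so that $\delta=h_j\le\dots\le h_0$. Apply Lemma 3.2 first on $[0,t_j]$ with $h=h'=h_j$. Then apply it on $[t_k,t_{k-1}]$ with $h=h_k$ and $h'=h_{k-1}$, for $k=j,\dots,1$. In these latter steps $s=t_k$, and $h'>h$ occurs only if $h'=h(t_k)<s$.

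By (3.2), the first step increases $E$ by at most $8\theta(t_{j+1})+\kappa/\delta$. Step $k$ increases it by at most $8\theta(t_{k+1})+2\theta(t_k)+\kappa/\delta$. Monotonicity of $\theta$ gives $\sum_{k\ge1}\theta(t_k)\le\Theta(L)/\ln2$. We thus arrive at $P(L,h_0,E)$ with
$$E=15\Theta(L_0)+(j+1)\kappa/\delta.$$

Since $b(L)\ge-\kappa$, it follows that
$$\phi(w-\gamma(L))\le(E+\kappa/\delta)h_0\quad\text{for all }w\in\Omega\cap(\gamma(L)+h_0\mathbb B).$$
Lemma 2.2 now provides $\bar w$ with the asserted normality. Moreover, $\|\bar w-x\|\le L+h_0/2\le2L_0+\delta/2\le2M\tau(x)+\eta$. △

## 4 Limiting Subgradients of Minimal Time Functions via Normals to Targets and Enlargements

Given $\bar x$ and $r=\tau(\bar x)$, let $\mathcal N(\bar x)$ be the set of weak* limits of sequences $x_k^*\in\widehat N_{\varepsilon_k}(w_k;\Omega_r)$ such that
$$\varepsilon_k\downarrow0,\qquad w_k\to\bar x\text{ in }\Omega_r,\qquad H(\bar x,x_k^*)\to c,$$
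where $c\le1$ if $r=0$, and $c=1$ if $r>0$. This set depends only on $\Omega_r$ and on the single velocity set $F(\bar x)$.

**Theorem 4.1 (limiting subgradients for state-dependent dynamics).** *Suppose that the standing assumptions and (D) hold. Let $\bar x\in X$ and $r=\tau(\bar x)$. Then*
$$\partial_\ge\tau(\bar x)=\mathcal N(\bar x),\tag{4.1}$$
*and relations (1.1) and (1.2) hold. Furthermore:*

**(i)** *If $\bar x\in\Omega$, then $\partial\tau_F(\bar x;\Omega)=\partial\tau_{F(\bar x)}(\bar x;\Omega)$, where the right side refers to the constant dynamics $F(\bar x)$.*

**(ii)** *If $\dim X<\infty$, then (1.1) is an equality for $r=0$, while for $r>0$*
$$\partial_\ge\tau(\bar x)=N(\bar x;\Omega_r)\cap\{x^*\mid H(\bar x,x^*)=1\}.$$

**Proof.** Take $x^*\in\partial_\ge\tau(\bar x)$, with sequences $x_k,\varepsilon_k,x_k^*$ as in the definition. By Proposition 3.1(i) and (2.3), along a subsequence $H(\bar x,x_k^*)\to c$, with $c$ as required.

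If $\tau(x_k)=r$, the same proposition gives $x_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega_r)$, and we put $w_k:=x_k$. If $\tau(x_k)>r$, then $\tau=r+\tau_F(\cdot;\Omega_r)$ near $x_k$ by Lemma 2.1. Put $r_k:=\tau(x_k)-r$, which tends to zero. For large $k$, Theorem 3.3 applied to the closed target $\Omega_r$ gives $w_k\in\Omega_r$ with
$$\|w_k-x_k\|\le2Mr_k+1/k,\qquad x_k^*\in\widehat N_{\varepsilon_k+1/k+30\Theta(Mr_k)}(w_k;\Omega_r).$$
Since $\Theta(Mr_k)\to0$, we conclude that $x^*\in\mathcal N(\bar x)$.

Conversely, take $x^*\in\mathcal N(\bar x)$ with its defining sequences. We have $\tau(w_k)=r$ for large $k$. This is clear if $r=0$. If $r>0$, the inequality $\tau(w_k)<r$ would make $w_k$ an interior point of $\Omega_r$. This forces $\|x_k^*\|\le\varepsilon_k$, whereas $H(\bar x,x_k^*)\to1$.

Put $\lambda_k:=\max\{1,H(w_k,x_k^*)\}$ if $r=0$, and $\lambda_k:=H(w_k,x_k^*)$ if $r>0$. Then $\lambda_k\to1$ by (2.3), and Proposition 3.1(ii) gives
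$$x_k^*/\lambda_k\in\widehat\partial_{\alpha\varepsilon_k/\lambda_k}\tau(w_k).$$
Hence $x^*\in\partial_\ge\tau(\bar x)$, which proves (4.1).

Inclusion (1.1) follows because $H(\bar x,\cdot)$ is weak* lower semicontinuous. It also gives "$\supset$" in (1.2). For the opposite inclusion, let $0\ne x^*\in N(\bar x;\Omega_r)$. Pass to a subsequence of the defining normals along which $H(\bar x,x_k^*)\to c$. If $r=0$, then $x^*/\max\{1,c\}\in\mathcal N(\bar x)$. If $r>0$, then $c\ge m\|x^*\|>0$ and $x^*/c\in\mathcal N(\bar x)$.

Assertion (i) follows by applying (4.1) to both dynamics. Assertion (ii) follows from the continuity of $H(\bar x,\cdot)$. △

For constant dynamics, interiority was removed from the in-set results in [14, Section 5]. The same can be done for Lipschitzian dynamics. In the next theorem $\tau$ may take the value $\infty$.

**Theorem 4.2 (in-set points without convexity or interiority).** *Instead of the standing assumptions on $F$, suppose that the sets $F(x)\subset M\mathbb B$ are nonempty and closed, and that for some $\Lambda>0$*
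$$F(x)\subset F(y)+\Lambda\|x-y\|\mathbb B\quad\text{for all }x,y.$$
*Then (4.1), (1.1), and (1.2) hold at every $\bar x\in\Omega$. If $F(\bar x)$ is compact, then (1.1) is an equality.*

**Proof.** We use Filippov's successive approximations [6]. Let $0<t\le1/(8\Lambda)$, and let $\gamma$ be a Bochner primitive on $[0,t]$ with *defect* at most $\delta$, meaning that $\operatorname{dist}(\dot\gamma;F(\gamma))\le\delta$ a.e. We claim that some trajectory ends at $\gamma(t)$ and stays within $4\delta t$ of $\gamma$.

We may assume $\delta>0$. Partition $[0,t]$, up to a null set, into countably many measurable sets on which $\gamma$ and $\dot\gamma$ have small oscillation. This gives a countably valued function $v$ with $\|v-\dot\gamma\|\le2\delta$ and $\operatorname{dist}(v;F(\gamma))\le\delta/4$ a.e. The curve $s\mapsto\gamma(t)-\int_s^tv$ is within $2\delta t$ of $\gamma$ and has defect at most $\delta/2$. Iteration proves the claim.

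Let $x^*\in\widehat\partial_\varepsilon\tau(x)$ with $\tau(x)<1/(8\Lambda)$. For $u\in F(x)$, the curve $s\mapsto x-(t-s)u$ has defect at most $\Lambda Mt$. Hence $\tau(x-tu+O(t^2))\le\tau(x)+t$, and so $H(x,x^*)\le1+M\varepsilon$.

If $x\in\Omega$, then clearly $x^*\in\widehat N_\varepsilon(x;\Omega)$. Otherwise fix $\varepsilon'>\varepsilon$ and a small $\delta>0$ such that
$$\tau(x+y)\ge\tau(x)+\langle x^*,y\rangle-\varepsilon'\|y\|\quad\text{for }\|y\|\le\delta.$$
For small $\kappa>0$, take a trajectory $\gamma$ from $x$ to $w_0\in\Omega$ of duration $t\le\tau(x)+\kappa\le1/(8\Lambda)$. Suppose that $w_0+y\in\Omega$ and $\|y\|\le\delta/2$. The claim applied to $\gamma+y$ gives $y'$ with $\|y'-y\|\le4\Lambda t\|y\|$ and $\tau(x+y')\le\tau(x)+\kappa$. Thus
$$\langle x^*,y\rangle\le\kappa+(2\varepsilon'+4\Lambda t\|x^*\|)\|y\|.$$
By Lemma 2.2, $x^*$ is a $(2\varepsilon'+4\Lambda t\|x^*\|+4\kappa/\delta)$-normal to $\Omega$ at a point within $Mt+\delta$ of $x$.

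Conversely, let $x\in\Omega$, $x^*\in\widehat N_\varepsilon(x;\Omega)$, and $H(x,x^*)\le1$. Let $y\to x$ and $d:=\|y-x\|>0$. If $\tau(y)>\|x^*\|d$, then $\langle x^*,y-x\rangle\le\tau(y)$. Otherwise take a trajectory from $y$ to some $w\in\Omega$ of duration at most $\tau(y)+d^2$. Then
$$\langle x^*,y-w\rangle\le\tau(y)+o(d),\qquad\|w-x\|\le(1+M\|x^*\|)d+o(d).$$
Hence $x^*\in\widehat\partial_{(1+M\|x^*\|)\varepsilon}\tau(x)$.

These estimates, with $|H(x,x^*)-H(y,x^*)|\le\Lambda\|x-y\|\|x^*\|$, replace Proposition 3.1, Theorem 3.3, and (2.3) in the proof of Theorem 4.1 for $r=0$. If $F(\bar x)$ is compact, then $H(\bar x,\cdot)$ is weak* sequentially continuous, which gives equality in (1.1). △

## 5 Necessity of the Continuity Conditions on the Dynamics

Our counterexamples have half-spaces as targets. Their velocity sets are multiples of a single *body*, that is, a bounded closed convex set with $0$ in its interior. For $1<q<2$ we need a special body.

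Put $\beta:=1/(q-1)>1$. Let $\nu_\beta$ be the sum over $l\ge0$ of $2^{-\beta l}$ times the counting measure of $2^{-l}\mathbb Z$. This measure is locally finite. Let $g$ be the even convex function with $g(0)=0$ and $g''=\nu_\beta$. In the Euclidean plane define
$$K_q:=\{(a,b)\mid|b|+g(a)\le g(2)+1\},\qquad F_q:=K_q^\circ.$$

**Lemma 5.1 (a body with smoothness of power type $q$).** *The Minkowski function $p_0$ of $F_q$ satisfies (A2) with $\rho(v)=Cv^q$.*

**Proof.** Below, $c$ and $C$ denote positive constants. Open intervals $I$ of bounded length satisfy $\nu_\beta(I)\ge c|I|^\beta$. Hence, on bounded sets,
$$\tfrac12\big(g(a)+g(a')\big)-g\big(\tfrac12(a+a')\big)\ge c|a-a'|^{\beta+1}.$$
Let $\xi=(a,b)$ and $\xi'=(a',b')$ be boundary points of $K_q$, and put $\Delta:=(|b|+|b'|-|b+b'|)/2$. Then
$$|b-b'|=\big||b|-|b'|\big|+2\Delta\le C|a-a'|+2\Delta.$$
At their midpoint, the inequality defining $K_q$ has slack at least $c|a-a'|^{\beta+1}+\Delta$. Thus $K_q$ contains a disc of radius $c|\xi-\xi'|^{\beta+1}$ about the midpoint.

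We conclude by the usual duality between convexity and smoothness [10]. The function $p_0$ is the support function of $K_q$. Let $|u|=1$, and let boundary points $\xi,\xi'$ attain $p_0(u)$ and $p_0(u+h)$. The disc gives $\langle\xi-\xi',u\rangle\ge2c|\xi-\xi'|^{\beta+1}$. Therefore
$$p_0(u+h)-p_0(u)-\langle\xi,h\rangle=\langle\xi'-\xi,u+h\rangle\le|\xi-\xi'||h|-2c|\xi-\xi'|^{\beta+1}\le C|h|^q.$$
Add the same inequality for $-h$. △

Segments in the dual sphere are known to produce nonaffine solutions of eikonal equations [1, Remark 2.1], [9, Example 3.1]. Case (i) below localizes that idea.

**Theorem 5.2 (limiting subgradients that are not normals).** *Let $\dim X\ge2$, let $F_0\subset X$ be a body with Minkowski function $p_0$, and let $\omega$ be a modulus. Assume one of the following:*

**(i)** *$p_0$ is not Gâteaux differentiable at some nonzero point, and $\omega(s)/s$ is unbounded;*

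**(ii)** *$\int_0^1\sqrt{\omega(s)}\,ds/s=\infty$;*

**(iii)** *$1<q<2$, $X=\mathbb R^2$, $F_0=F_q$, and $\int_0^1\omega(s)^{1-1/q}\,ds/s=\infty$.*

*Then there are $e^*\in X^*\setminus\{0\}$ and a function $n\colon X\to[1/2,2]$, with $n(0)=1$ and $|n(x)-n(y)|\le C\omega(\|x-y\|)$, that have the following property. For the dynamics $F(x)=F_0/n(x)$, any $r\ge0$, and the target $\Omega=\{x\mid\langle e^*,x\rangle\le-r\}$, we have*
$$\tau(0)=r\quad\text{and}\quad\partial_\ge\tau(0)\not\subset N(0;\Omega_r).$$

**Proof.** We may replace $\omega$ by $\min\{\omega,1\}$. Put $q:=2$ in case (ii).

*Step 1: Reduction to the plane.* For linearly independent $e_1^*,e_2^*\in X^*$, let $\pi:=(e_1^*,e_2^*)\colon X\to\mathbb R^2$ and
$$G(\xi):=\sup_{u\in F_0}\langle-\pi^*\xi,u\rangle,\qquad K:=\{\xi\mid G(\xi)\le1\}.$$
Scale $e_1^*$ so that $[-2,2]\times\{0\}\subset\operatorname{int}K$. The function $f(a):=\max\{b\mid(a,b)\in K\}$ is concave, and it is positive and Lipschitzian on $[-1,1]$. Put
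$$\xi(a):=(a,f(a)),\qquad\sigma(a):=-f'_+(a),$$
and let $\nu$ be the restriction of the measure $-f''$ to $[-1,1]$.

In case (i), take distinct subgradients $\zeta_1,\zeta_2$ of $p_0$ at a nonzero point. Let $e_2^*:=-(\zeta_1+\zeta_2)/2$, and let $e_1^*$ be a small nonzero multiple of $\zeta_1-\zeta_2$. Then $f=1$ on $[-2,2]$, so $\nu=0$. In case (ii), any pair will do. In case (iii), let $\pi$ be the identity, so that $K=K_q$ and $\nu\le\nu_\beta$.

For $|a'|<1$, the vector $(\sigma(a'),1)/(\sigma(a')a'+f(a'))$ is a subgradient of $G$ at every positive multiple of $\xi(a')$. Its denominator is at least $f(0)$ by concavity. Now let $I\subset(-1,1)$ be an open interval with $a\in I$ and $\nu(I)\le v$. If $\xi$ and $\xi+(\eta_1,\eta_2)$ are positive multiples of points of $\xi(I)$, it follows that
$$|G(\xi+(\eta_1,\eta_2))-G(\xi)|\le\frac{|\sigma(a)\eta_1+\eta_2|+v|\eta_1|}{f(0)}.\tag{5.1}$$

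*Step 2: Turning a gradient inside a thin parallelogram.* Put $\bar v:=\max\{2,\nu([-1,1])\}$. Suppose that
$$|a|\le\tfrac12,\qquad0<d\le\tfrac12,\qquad s>0,\qquad0<v\le\bar v,\qquad\nu((a-d,a+d))\le v.$$
Let $a':=a+cd$, where the constant $c\in(0,1/2]$ is fixed below. For $P=(z,t)\in\mathbb R^2$ put
$$Y:=\frac{z-\sigma(a)t}{sv},\qquad S:=\frac ts,\qquad Q:=\{P\mid|Y|\le1,\ |S|\le1\}.$$
Since $\sigma$ varies by at most $v$ on $[a,a']$, there is $b\in[-1,1]$ such that
$$\langle\xi(a')-\xi(a),P\rangle=cdsv\,(Y+bS).$$
Fix a smooth function $\chi$ supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Define
$$\Psi(Y,S):=(Y+bS)\chi(Y)\chi(S),\qquad\psi:=cdsv\,\Psi(Y,S).$$
Then $\psi$ is supported in $Q$, equals $\langle\xi(a')-\xi(a),\cdot\rangle$ on $\frac12Q$, and satisfies
$$\partial_z\psi=cd\,\Psi_Y,\qquad\sigma(a)\partial_z\psi+\partial_t\psi=cdv\,\Psi_S.\tag{5.2}$$

In particular $|\nabla\psi|\le C_1cd$, where $C_1$ depends only on $K$ and $\chi$. The map $\xi\mapsto\xi/G(\xi)$ is Lipschitzian near the arc $\xi([-1,1])$. We can therefore fix $c$, depending only on $K$ and $\chi$, so that $\xi(a)+\nabla\psi$ is always a positive multiple of a point of $\xi((a-d,a+d))$.

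The function $\tilde n:=G(\xi(a)+\nabla\psi)$ equals $1$ outside $Q$ and on $\frac12Q$. The first two derivatives of $\Psi$ are uniformly bounded, and $P\mapsto(Y,S)$ has Lipschitz constant at most $C/(sv)$. Hence (5.1) and (5.2) give
$$|\tilde n(P)-\tilde n(P')|\le Cdv\min\{1,|P-P'|/(sv)\}.$$
By concavity of $\omega$, if $dv\le\omega(sv)$, then
$$|\tilde n-1|\le Cdv,\qquad|\tilde n(P)-\tilde n(P')|\le C\omega(|P-P'|).\tag{5.3}$$

*Step 3: Nested parallelograms.* Put
$$s_k:=6^{-k},\qquad\mu_k:=\max\{\mu\in[0,1]\mid\mu\le\omega(s_k\mu)\}.$$
The sequence $\mu_k$ is nonincreasing and tends to zero. In case (i), all its terms are positive because $\omega(s)/s\to\infty$ as $s\downarrow0$.

In the other two cases, observe that $\omega(s_k^2)\ge s_k$ implies $\mu_k\ge\omega(s_k^2)$. Thus $\omega(s_k^2)\le\max\{\mu_k,s_k\}$. Divergence of the integral then gives
$$\sum_k\mu_k^{1-1/q}=\infty,\tag{5.4}$$
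and again all $\mu_k$ are positive.

Start at any index $k_0$ with $a_{k_0}:=0$. As long as $a_k<1/4$, define
$$d_k:=\max\{d\in(0,\tfrac12]\mid d\,\nu((a_k-d,a_k+d))\le\mu_k\},\qquad v_k:=\frac{\mu_k}{d_k},\qquad a_{k+1}:=a_k+cd_k.$$
The maximum exists by left continuity in $d$. We have $\mu_k\le v_k\le\bar v$ and
$$d_kv_k=\mu_k\le\omega(s_k\mu_k)\le\omega(s_kv_k).$$
So Step 2 applies to $(a_k,d_k,s_k,v_k)$. It gives $Q_k$, $\psi_k$, and $\tilde n_k$ satisfying (5.3).

The number $d_k\mu_{k+1}/(2\mu_k)$ is admissible in the definition of $d_{k+1}$, because the corresponding interval lies in $(a_k-d_k,a_k+d_k)$. Hence $v_{k+1}\le2v_k$. Also $|\sigma(a_{k+1})-\sigma(a_k)|\le v_k$. Since $s_{k+1}=s_k/6$, these two bounds imply
$$Q_{k+1}\subset\tfrac12Q_k.\tag{5.5}$$

*Step 4: The recursion stops.* Suppose instead that $a_k<1/4$ for all $k\ge k_0$. Then $\sum d_k<\infty$. This is impossible in case (i), where $d_k=1/2$.

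In case (ii), for large $k$ the number $2d_k$ is at most $1/2$ and is not admissible. The Hardy–Littlewood maximal function of $\nu$ therefore satisfies, for $a\in[a_k,a_{k+1}]$,
$$\mathcal M\nu(a)\ge\frac{\nu((a_k-2d_k,a_k+2d_k))}{6d_k}\ge\frac{\mu_k}{12d_k^2}.$$
Consequently $\int_{a_k}^{a_{k+1}}\sqrt{\mathcal M\nu}\ge c\sqrt{\mu_k/12}$. The weak-type bound $|\{\mathcal M\nu>\lambda\}|\le C/\lambda$ makes $\sqrt{\mathcal M\nu}$ integrable on $[0,1]$. This contradicts (5.4).

In case (iii), for $j\ge0$ put $\delta:=2^{-j}$ and
$$I_j:=\{k\ge k_0\mid\delta^{\beta+1}\le\mu_k<(2\delta)^{\beta+1}\}.$$
These are finite blocks of consecutive indices. Since $1-1/q=1/(\beta+1)$, relation (5.4) gives $\sum_j2^{-j}|I_j|=\infty$.

To each $k\in I_j$ assign a point $\hat a\in\delta\mathbb Z$ nearest to $a_k$. Let $l\le j$ be the least nonnegative integer with $\hat a\in2^{-l}\mathbb Z$. Summing geometric series shows that an open interval between consecutive points of $\delta\mathbb Z$ has $\nu_\beta$-mass at most $C\delta^\beta$, and that $\nu_\beta((\hat a-\delta,\hat a+\delta))\le C2^{-\beta l}$. For a small constant $c_1>0$, both $c_1|a_k-\hat a|$ (if positive) and $c_1\delta2^{-\beta(j-l)}$ are therefore admissible. Thus
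$$d_k\ge c_1\max\{|a_k-\hat a|,\ \delta2^{-\beta(j-l)}\}.$$

Split $[\hat a-\delta/2,\hat a+\delta/2]$ into the part within $\delta2^{-\beta(j-l)}$ of $\hat a$ and intervals on which the distance to $\hat a$ varies by at most a factor of two. By the last inequality, each piece contains a bounded number of the points $a_k$ assigned to $\hat a$. Hence at most $C(1+j-l)$ indices in $I_j$ are assigned to $\hat a$.

Let $\Delta_j$ be the diameter of $\{a_k\mid k\in I_j\}$, or zero if $I_j$ is empty. Then $\sum_j\Delta_j\le1/4$. The assigned points lie among $N_j\le2^j\Delta_j+2$ consecutive points of $\delta\mathbb Z$. For each $i=0,\dots,j$, at most $2^{-i}N_j+1$ of these have $j-l\ge i$. Summation over $i$ gives $|I_j|\le C(2N_j+j+1)$. It follows that
$$\sum_j2^{-j}|I_j|\le C\sum_j\big(2\Delta_j+(j+5)2^{-j}\big)<\infty,$$
a contradiction. In all cases the recursion thus stops at some $a_k\in[1/4,1/2]$.

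*Step 5: Construction of the dynamics.* Let $\Phi_{k_0}$ be the finite sum of the functions $\psi_k$ obtained by starting at $k_0$. It is smooth and supported in $Q_{k_0}$. By (5.5) and induction, the sum of $\langle\xi(0),\cdot\rangle$ and the terms preceding $\psi_k$ has gradient $\xi(a_k)$ on $Q_k$. Hence
$$G(\xi(0)+\nabla\Phi_{k_0})-1=\sum_k(\tilde n_k-1),$$
and at each point at most one summand is nonzero. At the origin, $\xi(0)+\nabla\Phi_{k_0}$ belongs to $\xi([1/4,1/2])$.

For $i\ge1$ put $P_i:=(0,2^{-i})$. Choose $k_i$ so large that the support of $\Phi_{k_i}$ lies in the disc of radius $2^{-i-2}$ about the origin, and that $C\mu_{k_i}\le1/2$ for the constant in (5.3). Define
$$U(P):=\langle\xi(0),P\rangle+\sum_i\Phi_{k_i}(P-P_i).$$
The translated supports are disjoint and lie in $\{t>0\}$. The function $U$ is Lipschitzian. Away from the origin it is smooth, with $\partial_tU>0$. It equals $f(0)t$ for $t\le0$ and is positive for $t>0$.

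With the convention $\nabla U(0):=\xi(0)$, put
$$n(x):=G(\nabla U(\pi x)),\qquad e^*:=f(0)e_2^*.$$
Then $n(0)=1$ and $|n-1|\le1/2$. Any difference $n(x)-n(y)$ involves at most two of the translated functions $\tilde n_k-1$. So (5.3) gives the required modulus of continuity.

*Step 6: Computation of the minimal time.* We have $p(x,u)=n(x)p_0(u)$. We claim that
$$\tau=W:=\max\{U\circ\pi+r,\,0\}.$$
Note that $\Omega=\{W=0\}$. On each segment of a path $\gamma$, the curve $\pi\gamma$ is either constant or meets the origin at most once. Hence, almost everywhere,
$$\frac d{dt}U(\pi\gamma)\ge-G(\nabla U(\pi\gamma))\,p_0(\dot\gamma)=-p(\gamma,\dot\gamma).$$
Integration gives $\tau\ge W$.

For the converse, fix $x$, $\lambda>1$, and $\epsilon>0$, and put $V(y):=D(x,y)+\lambda W(y)$. Ekeland's principle gives $y$ such that $V(y)\le V(x)=\lambda W(x)$ and $y$ minimizes $V+\epsilon\|\cdot-y\|$.

Suppose that $W(y)>0$. Given $\eta\in(0,1)$, choose $u\in F(y)$ with $\langle\pi^*\nabla U(\pi y),u\rangle<-1+\eta$. This pairing is the directional derivative of $W$ at $y$ in the direction $u$. That remains true when $\pi y=0$, since the ray then projects into the half-plane where $U$ is linear. By (2.1) and minimality,
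$$0\le1-\lambda(1-\eta)+\epsilon M,$$
which is false for small $\epsilon$ and $\eta$. Thus $y\in\Omega$ for small $\epsilon$, and $\tau(x)\le\lambda W(x)$. Letting $\lambda\downarrow1$ proves the claim.

It follows that $\tau(0)=r$ and $\Omega_r=\{x\mid\langle e_2^*,x\rangle\le0\}$, so $N(0;\Omega_r)=\mathbb R_+e_2^*$. Choose $x_i\to0$ with $\pi x_i=P_i$. Then $\tau(x_i)>r$, and $\tau$ is Fréchet differentiable at $x_i$ with derivative in $\pi^*\xi([1/4,1/2])$. A subsequence of these derivatives converges in norm to
$$\bar ae_1^*+f(\bar a)e_2^*\quad\text{with }\bar a\ge1/4.$$
This functional belongs to $\partial_\ge\tau(0)$ but not to $N(0;\Omega_r)$. △

Call a modulus $\omega$ *admissible* for a class of dynamics if (1.1) and (1.2) hold at every point, for every nonempty closed target, and for every dynamics in the class that satisfies the standing assumptions with a constant multiple of $\omega$ in (A1).

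**Corollary 5.3 (exact continuity thresholds).**

**(i)** *For the class of all dynamics in Banach spaces with smoothness of power type $q\in[1,2]$, a modulus $\omega$ is admissible if and only if*
$$\omega(s)=O(s)\quad(q=1),\qquad\int_0^1\omega(s)^{1-1/q}\,\frac{ds}s<\infty\quad(1<q\le2).$$

**(ii)** *Fix a Banach space $X$ with $\dim X\ge2$ and a body $F_0\subset X$. Consider the class of dynamics $F_0/n(\cdot)$ with $1/2\le n\le2$. If the Minkowski function of $F_0$ is not Gâteaux differentiable at some nonzero point, then $\omega$ is admissible if and only if $\omega(s)=O(s)$. If $F_0$ has smoothness of power type $2$, then $\omega$ is admissible if and only if $\int_0^1\sqrt{\omega(s)}\,ds/s<\infty$.*

**Proof.** Sufficiency follows from Proposition 2.3 and Theorem 4.1. Necessity follows from Theorem 5.2, since the dynamics $F_0/n(\cdot)$ inherit the power type of $F_0$. In (i), take for $F_0$ a square if $q=1$, the body $F_q$ of Lemma 5.1 if $1<q<2$, and a disc if $q=2$. △

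Since Theorem 5.2 allows every $r\ge0$, the thresholds are the same at in-set and at out-of-set points.
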